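# A Converse to the Perceptron Convergence Theorem for Analytically Parametrized Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perceptron learns a half space whatever the order of its examples. We determine which other classes and algorithms behave in this way near the true parameter. The classes considered are analytic and locally identifiable, have a smooth connected decision boundary, and depend effectively on at least three inputs. The algorithms are nondegenerate analytic mistake-driven rules with small stepsize, and need not be gradient methods. Such a rule is stable at all nearby targets and makes finitely many mistakes, on every finite training set in every order, if and only if the regions are locally half spaces in a fixed feature space and the rule agrees with mirror descent on the decision boundary, up to a positive gain. If the regions are not of this form, then almost every nearby target has input densities for which the perceptron cost has bad local minima arbitrarily close to the target. Both results fail with two effective inputs. We also treat least squares regression and rules with extra state variables, and apply the results to smoothed intersections of half spaces.

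**Keywords:** Online learning; perceptron convergence theorem; mirror descent; local minima; projective flatness.

**AMS Subject Classification:** 68T05, 53A20, 93B05

## 1 Introduction

The perceptron convergence theorem [16] places no condition on the input sequence. On a finite separable training set the algorithm stops making mistakes, however the examples are chosen and ordered. Similar theorems hold for Winnow [12] and for the quasi-additive algorithms of Grove, Littlestone and Schuurmans [9], which are forms of mirror descent [15]. All of these learn half spaces in a fixed feature space. Minsky and Papert [14] asked for a comparable theorem for layered machines, or for a reason why there is none.

Blackmore, Williamson and Mareels [3] analysed a gradient algorithm for regions $\{x: f(a,x)>0\}$ with $f$ nonlinear in the parameter $a$. Their convergence conditions restrict the parametrization and the inputs jointly, and they asked which types of decision region can be learned. We give a local answer for regular analytic parametrizations with at least three effective inputs, when convergence is required for all inputs as it is for the perceptron.

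Spurious local minima have been constructed for many particular architectures [4, 17, 21, 23]. Feldman [8] and Malach et al. [13] relate learning from approximate correlations or gradients to weak learning by linear methods. Those two results rest on limited precision, and they do not identify the class itself. Mirror descent is known to be nearly optimal for a wide range of convex online problems [20], and certain reparametrized gradient flows are known to be mirror flows [2, 11]. Reordering the data can disrupt training in experiments [19], and the effect of order has been described by Lie brackets [5]. A recent paper [24] derives exponential family structure from the requirement that the learner be exactly invariant under reordering. The perceptron is not invariant in that sense, and we require only that learning succeed in every order.

We assume neither an architecture nor any convexity. Under the regularity assumptions A1–A3 and B1–B2 below, the following results are proved.

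- A mistake-driven rule satisfies a local perceptron convergence theorem exactly when the class is linear and the rule is mirror descent on the boundary (theorem 6.2). A class with $m$ parameters then needs only $m+1$ features.
- The perceptron cost is locally free of spurious minima for all input distributions exactly when the class is linear (theorem 6.3). The same holds for least squares (theorem 6.4).
- Redundant parameters and other state variables do not enlarge the learnable classes, if the update is odd in the label and the whole state is required to be stable (theorem 6.5).
- A linear class which is closed under affine changes of the input consists locally of all polynomial threshold regions of some degree (theorem 8.1).

The mechanism is as follows. Where the estimated boundary crosses the true one, mistakes of both signs are available, so the order of the examples can push the estimate in either of two opposite directions. If learning is to succeed, all such directions must lie in a hyperplane, and these hyperplanes must form an integrable distribution. The first condition forces the class to be linear. The second produces the mirror map.

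Section 2 lists the classical results that we use. Sections 3 and 4 define the learning problem and the parametrizations, and section 5 treats the order of the examples as a control. Section 6 contains the main results, section 7 discusses their assumptions, and section 8 applies them. Section 9 concludes. The geometric part of the proof is in the appendix.

## 2 Notation and Known Results

The Euclidean norm is $|\cdot|$. We write $u\parallel v$ if $u$ and $v$ are linearly dependent, and $[v]$ for the point of projective space $\mathbb P^{m-1}$ given by $v\neq0$. The symbol $\nabla$ denotes the gradient with respect to the parameter. A zero of a function is *simple* if the differential is nonzero there.

Analytic means real analytic. A map into $\mathbb R^m$ *spans* if its values span $\mathbb R^m$. On a connected manifold, an analytic map has the same span on every open subset, and a nonzero analytic function vanishes only on a null set.

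**Theorem 2.1 (Chow, Rashevskii; see [1])** *If smooth vector fields $Y_i$ and their Lie brackets span $\mathbb R^m$ at every point of a connected open set $O$, then any two points of $O$ are joined in $O$ by finitely many arcs of integral curves of the fields $\pm Y_i$.*

**Theorem 2.2 (Fundamental theorem of projective geometry, local form; see [18])** *A diffeomorphism between connected open subsets of $\mathbb P^d$, $d\ge2$, which takes line segments to line segments is the restriction of a projective transformation.*

The curvature of a torsion-free connection can be written as
$$R(Y,Z)T=W(Y,Z)T+\Pi(Z,T)Y-\Pi(Y,T)Z+\big(\Pi(Z,Y)-\Pi(Y,Z)\big)T. \tag{1}$$
Here $\Pi$ is bilinear, and $W$ has all traces zero and satisfies the first Bianchi identity.

**Theorem 2.3 (Weyl [22]; see [7])** *If an analytic torsion-free connection in dimension $m\ge3$ has $W=0$, then near each point there are analytic coordinates in which its geodesics are straight lines.*

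## 3 Online Learning

Let $A\subset\mathbb R^m$ be open, let $X\subset\mathbb R^n$ be compact, and let $f$ be analytic on $A\times\tilde X$, where $\tilde X$ is an open set containing $X$. The parameter $a$ determines the decision region $\{x\in X:f(a,x)>0\}$ and the boundary $D(a)=\{x\in X:f(a,x)=0\}$.

A *target* $b\in A$ labels $x$ by $y=1$ if $f(b,x)>0$ and by $y=-1$ otherwise. A *training set* for $b$ is a finite subset of $X\setminus D(b)$ with these labels. An online algorithm with stepsize $\mu$ receives examples $(x_k,y_k)$ and produces estimates $a_k$. It makes a *mistake* at time $k$ if $y_kf(a_k,x_k)\le0$.

**Definition 3.1** *An algorithm has the* perceptron property *at $b$ if for every neighbourhood $N$ of $b$ there is a neighbourhood $N'$ of $b$ for which the following holds. Given any training set for $b$, there is $\mu_0>0$ such that, for all $\mu\in(0,\mu_0]$, all $a_0\in N'$ and all sequences from the training set, the estimates remain in $N$ and only finitely many mistakes are made.*

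This is a local form of Novikoff's theorem. The stepsize may depend on the training set, but $N'$ may not.

If the inputs have a distribution $P$, the corresponding object is the *perceptron cost*
$$J(a)=\int_X\max\{0,-yf(a,x)\}\,dP(x). \tag{2}$$
It vanishes at $b$. A local minimum at which $J>0$ is called *spurious*.

## 4 The Parametrization

We work near a fixed parameter $a^\circ$. Put $\tilde D=\{x\in\tilde X:f(a^\circ,x)=0\}$. The assumptions on $f$ are:

**A1.** $\tilde D$ is connected and meets the interior of $X$. Neither $\partial f/\partial x$ nor $\nabla f$ vanishes on $\{a^\circ\}\times\tilde D$.

**A2.** $\nabla f(a^\circ,\cdot)$ spans on $\tilde D$.

**A3.** The map $x\mapsto[\nabla f(a^\circ,x)]$ from $\tilde D$ to $\mathbb P^{m-1}$ has rank at least two at some point.

Assumption A2 says that every change of parameter moves the boundary to first order. We call one plus the largest rank in A3 the number of *effective inputs*. It is at most $\min(m,n)$, so A3 implies $m,n\ge3$.

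**Definition 4.1** *The class is* linear *at $a^\circ$ if there are analytic coordinates $c=c(a)$ near $a^\circ$, and analytic functions $\psi_0$, $\psi$ and $u>0$, such that*
$$f(a,x)=u(a,x)\,\ell(c,x),\qquad \ell(c,x)=\psi_0(x)+c\cdot\psi(x), \tag{3}$$
*for $a$ near $a^\circ$ and $x$ in a neighbourhood of $D(a^\circ)$.*

Outside that neighbourhood the label does not depend on $a$, for $a$ near $a^\circ$, and we may set $\psi=0$ and $\psi_0=\pm1$. The regions of a linear class are therefore half spaces in $m+1$ fixed features.

**Example** Write $a=(a',a_{n+1})$ and parametrize balls by
$$f(a,x)=a_{n+1}-|a'-x|^2, \tag{4}$$
as is done for discs in [3]. This class is linear, with $c'=2a'$, $c_{n+1}=a_{n+1}-|a'|^2$, $\psi=(x,1)$ and $\psi_0=-|x|^2$.

**Remark 4.1.** By A1 the zero set of $f$ is an analytic manifold near the connected set $\{a^\circ\}\times\tilde D$. An analytic identity which holds on the zero set near one point of this set therefore holds near all its points. By compactness it then holds at all zeros $(a,x)$ with $a$ near $a^\circ$ and $x$ near $X$. ∎

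## 5 The Algorithm as a Control Problem

Let $V_+$ and $V_-$ be analytic maps from $A\times\tilde X$ to $\mathbb R^m$.

**Algorithm 5.1**

*Step 0: Choose a stepsize $\mu>0$ and an initial estimate $a_0$.*

*Step 1: If there is no mistake at time $k$, put $a_{k+1}=a_k$. Otherwise put*
$$a_{k+1}=a_k+\mu V_{y_k}(a_k,x_k)+O(\mu^2). \tag{5}$$

The remainder is uniform on compact sets. Allowing it makes the form of (5) independent of the coordinates on $A$. The assumptions on the rule are:

**B1.** $y\,V_y\cdot\nabla f>0$ on $\{a^\circ\}\times\tilde D$, for $y=\pm1$.

**B2.** $V_+(a^\circ,\cdot)$ spans on $\tilde D$.

Thus an update improves the score of the example which caused it, and no direction in parameter space is frozen. The *gradient rule* $V_y=y\nabla f$ satisfies B1 and B2 whenever A1 and A2 hold. So does the gradient rule with any analytic positive definite preconditioner.

**Definition 5.2** *Algorithm 5.1 is a* mirror rule *at $a^\circ$ if the class is linear at $a^\circ$ and, in coordinates satisfying (3), there is an analytic function $\Phi$ with positive definite Hessian such that*
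$$V_y(c,x)=y\,\kappa_y(c,x)\,\nabla^2\Phi(c)^{-1}\psi(x),\qquad \kappa_y>0, \tag{6}$$
*whenever $a$ is near $a^\circ$ and $x\in D(a)$.*

To first order, such a rule adds a positive multiple of $\mu y\psi(x)$ to $\nabla\Phi(c)$. The perceptron has $\Phi=|c|^2/2$ and Winnow has $\Phi=\sum c_j\log c_j$.

**Remark 5.1.** The gradient rule for (4) is a mirror rule. In the coordinates $c$, the Euclidean metric of $a$ is $g=\frac14|dc'|^2+da_{n+1}^2$, and $V_y=y\,g^{-1}\psi$. The function $\Phi=e^{2a_{n+1}}=\exp(2c_{n+1}+|c'|^2/2)$ has Hessian $4\Phi g$. ∎

**Definition 5.3** *An interior point $x$ of $X$ is a* crossing point *of $a$ and $b$ if $f(a,x)=f(b,x)=0$ and the $x$-gradients of these two functions are independent at $x$.*

Every neighbourhood of a crossing point contains, for each $y=\pm1$, points with $yf(b,\cdot)>0>yf(a,\cdot)$. By the implicit function theorem a crossing point can be continued analytically as $a$ varies. If $x(a)$ is such a continuation, we call $Y(a)=V_+(a,x(a))$ a *crossing field* for $b$.

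**Lemma 5.4** *Fix $b$. Let $\gamma:[0,T]\to A$ be a continuous curve made of finitely many closed arcs, on each of which*
$$\dot\gamma=\lambda V_+(\gamma,x)+(1-\lambda)V_-(\gamma,x),$$
*where $\lambda(t)\in[0,1]$ and $x(t)$ are continuous and $x(t)$ is a crossing point of $\gamma(t)$ and $b$. There is a constant $C$, and for each small $\eta>0$ a training set, with the following property. For all small $\mu$ and all $a_0$ with $|a_0-\gamma(0)|\le\eta$, some sequence from the training set causes a mistake at every step and gives $|a_k-\gamma(k\mu)|\le C\eta$ for $k\mu\le T$.*

**Proof** For $a$ within a fixed small distance of $\gamma(t)$, there is a crossing point of $a$ and $b$ within $O(|a-\gamma(t)|)$ of $x(t)$. So for each $y$ there is a point $x$ with
$$yf(b,x)>0>yf(a,x),\qquad |V_y(a,x)-V_y(\gamma(t),x(t))|<C_1|a-\gamma(t)|+\eta .$$
These conditions are open in $(t,a)$, so finitely many points $x$ suffice. They form the training set.

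Choose the labels so that $\lfloor\mu^{-1}\int_0^{k\mu}\lambda\rfloor$ of the first $k$ are positive. Then, uniformly as $\mu\to0$,
$$\mu\sum_{j<k}V_{y_j}(\gamma(j\mu),x(j\mu))=\gamma(k\mu)-\gamma(0)+o(1).$$
At time $k$ present a point chosen as above for $t=k\mu$, $a=a_k$ and $y=y_k$. The errors $e_k=|a_k-\gamma(k\mu)|$ satisfy $e_k\le(1+T)\eta+o(1)+C_1\mu\sum_{j<k}e_j$. Gronwall's inequality completes the proof. ∎

**Lemma 5.5** *Suppose that finitely many crossing fields for $b$, together with their brackets, span $\mathbb R^m$ at $a$. Suppose also that $V_-$ is a negative multiple of $V_+$ at the crossing points which define these fields. Then there is a training set on which, for every small $\mu$, the algorithm started at $a$ can be made to err infinitely often.*

**Proof** The spanning condition holds on an open ball $O$ about $a$. Let $K\subset O$ be a closed ball about $a$. After a change of time, integral curves of the fields and of their negatives satisfy the hypothesis of lemma 5.4. By theorem 2.1, each point of $K$ is joined to $a$ by such a curve of positive duration. Lemma 5.4 then steers a whole neighbourhood of that point back into $K$, with at least one mistake. Cover $K$ by finitely many of these neighbourhoods, take the union of the training sets, and repeat indefinitely. ∎

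## 6 Analysis of the Conditions for Convergence

### 6.1 Crossing Boundaries

Assume A1–A3. The rank in A3 is at least two on a dense open subset of $\tilde D$. Choose a point $x^\circ$ of this subset which is interior to $X$. After an orthogonal change of input coordinates, write $x=(s,z)$ with $z\in\mathbb R$, so that near $(a^\circ,x^\circ)$ the function $f$ is a positive analytic multiple of $\phi(a,s)-z$. Put $\xi=\nabla\phi$. On the boundary, $\xi$ is a positive multiple of $\nabla f$.

By lemma A.2(i), after moving $x^\circ$ slightly we can find $w^\circ$ with two properties. The function $w^\circ\cdot\xi(a^\circ,\cdot)$ has a simple zero at $s^\circ$, and on its nearby zeros $\xi$ spans the hyperplane $(w^\circ)^\perp$. Now consider the analytic function
$$\Delta(a,w,t,s)=\frac{\phi(a+tw,s)-\phi(a,s)}{t}=w\cdot\xi+\frac t2\nabla^2\phi[w,w]+O(t^2). \tag{7}$$
For $(a,w,t)$ in a small connected neighbourhood of $(a^\circ,w^\circ,0)$, its zeros near $s^\circ$ form an analytic graph $s=\sigma(a,w,t,r)$, with $r$ in a fixed ball of $\mathbb R^{n-2}$. When $t\ne0$, the points
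$$x(a,w,t,r)=(\sigma,\phi(a,\sigma))$$
are crossing points of $a$ and $b=a+tw$. By continuity there are $r_1^\circ,\dots,r_{m-1}^\circ$ such that, throughout the neighbourhood,
$$\xi\big(a,\sigma(a,w,t,r_i^\circ)\big),\quad i=1,\dots,m-1,\quad\text{are independent.} \tag{8}$$

The *crossing determinants* of a map $v(a,x)\in\mathbb R^m$ are the analytic functions
$$h(a,w,t)=\det\big[v(a,x(a,w,t,r_i))\big]_{i=1}^m,$$
one for each choice of $r_1,\dots,r_m$.

**Theorem 6.1** *Assume A1–A3. Let $v$ be analytic near $\{a^\circ\}\times\tilde D$, and suppose that $v(a^\circ,\cdot)$ spans and is nowhere zero on $\tilde D$. If all crossing determinants of $v$ vanish identically, then the class is linear at $a^\circ$. Moreover there is an analytic invertible matrix $M(a)$ such that $v\parallel M(a)\nabla f$ at the zeros of $f$ near $\{a^\circ\}\times\tilde D$.*

**Proof** See appendix. ∎

**Remark 6.1.** Let $h(a,w,t)$ be analytic and not identically zero, and substitute $a=b-tw$. For almost every $b$ near $a^\circ$, the result is not identically zero in $(w,t)$. For such $b$ there is $w$ with $h(b-tw,w,t)\neq0$ for all small $t\ne0$. ∎

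### 6.2 Arbitrary Order

We can now prove the main result.

**Theorem 6.2** *Assume A1–A3 and B1–B2. The following are equivalent.*

1. *Algorithm 5.1 has the perceptron property at every target in some neighbourhood of $a^\circ$.*
2. *In each neighbourhood of $a^\circ$, the targets at which it has the perceptron property form a set which is not null.*
3. *The class is linear at $a^\circ$ and the algorithm is a mirror rule at $a^\circ$.*

**Proof** Clearly 1 implies 2.

*3 implies 1.* This is the usual potential argument [9, 16]. Work in the coordinates $c$, write $b$ also for the coordinates of the target, and normalize so that $|\psi|=1$. Put $H=\nabla^2\Phi$ and
$$B(c)=\Phi(b)-\Phi(c)-\nabla\Phi(c)\cdot(b-c),\qquad\text{so that}\qquad \nabla B=H(c)(c-b).$$
On a mistake, $y\psi\cdot(b-c)=|\ell(b,x)|+|\ell(c,x)|$. The point $c$ lies at distance $|\ell(c,x)|$ from a parameter at which (6) applies. Hence $V_y=y\kappa H(c)^{-1}\psi+O(|\ell(c,x)|)$, with $\kappa\ge2\kappa_0$ for a constant $\kappa_0>0$. For $c$ and $b$ near $c(a^\circ)$, every mistake therefore gives
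$$B(c_{k+1})\le B(c_k)-\mu\kappa_0\big(|\ell(b,x_k)|+|\ell(c_k,x_k)|\big)+C\mu^2 . \tag{9}$$
A training set has a margin $\varrho>0$, in the sense that $|\ell(b,x)|\ge\varrho$ on it. If $\mu\le\kappa_0\varrho/(2C)$, each mistake lowers $B$ by at least $\mu\kappa_0\varrho/2$. Since $B$ is comparable to $|c-b|^2$, statement 1 follows.

*2 implies 3.* Call a target *good* if the perceptron property holds there. The proof has four steps.

*Step 1: the two updates are opposite.* At zeros of $f$ near $(a^\circ,x^\circ)$, B1 gives a unique $\lambda\in(0,1)$ such that $Z=\lambda V_++(1-\lambda)V_-$ is orthogonal to $\nabla f$. The map $Z$ is analytic. Suppose that $Z(b,x)\ne0$ for a good $b$ and a point $x=(s,\phi(b,s))$.

The field $Z(\cdot,x)$ is tangent to the hypersurface $S=\{a:\phi(a,s)=\phi(b,s)\}$. There are a small $T>0$ and a closed neighbourhood $N$ of $b$ such that all its orbits starting near $b$ are outside $N$ at time $T$.

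The point $x$ is a crossing point of $a\in S$ and $b$ unless $\partial_s\phi(a,s)=\partial_s\phi(b,s)$. Since $[\xi]$ has rank at least two, $\xi$ and two of its $s$-derivatives are independent. So the exceptional $a$ near $b$ lie in a submanifold of codimension two in $S$, and the orbits which meet it fill a null subset of $S$. Lemma 5.4 applies to all the other orbits. The algorithm can thus be driven out of $N$ from points arbitrarily close to $b$, a contradiction.

For each $s$, then, $Z(b,(s,\phi(b,s)))$ vanishes on a set of $b$ which is not null. Hence $Z\equiv0$, and $V_-$ is a negative multiple of $V_+$ on the boundary.

*Step 2: the class is linear.* Suppose that a crossing determinant of $V_+$ is not identically zero. By remark 6.1, for almost every $b$ near $a^\circ$ there are points arbitrarily close to $b$ at which $m$ crossing fields are independent. By lemma 5.5 these $b$ are not good, contrary to statement 2. So theorem 6.1 applies. The class is linear, and in the coordinates $c$ we have $V_\pm\parallel M(c)\psi(x)$ on the boundary, for an analytic invertible $M$.

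*Step 3: there is a mirror map.* Put $G=(M^{-1})^\top$, and define the one-forms
$$\omega_j=\sum_iG_{ij}\,dc_i,\qquad \alpha_b=\sum_j(c_j-b_j)\,\omega_j .$$
At a crossing point of $c$ and $b$ we have $\psi\cdot(c-b)=0$, so every crossing field lies in $\ker\alpha_b$. By (8), $m-1$ crossing fields form a local frame of $\ker\alpha_b$ when $b=a+tw$ with $t\neq0$. Wherever $\alpha_b\wedge d\alpha_b\neq0$, these fields and their brackets span $\mathbb R^m$. Remark 6.1 and lemma 5.5 now show, as in step 2, that $\alpha_b\wedge d\alpha_b$ vanishes identically. It is polynomial in $b$, so it vanishes for every $b\in\mathbb R^m$.

For a constant vector $e$ write $\omega_e=\sum e_j\omega_j$, and put $\Omega=\sum dc_j\wedge\omega_j$. Separating the terms of degrees one and two in $e=c-b$ gives
$$\omega_e\wedge\Omega=0,\qquad \omega_e\wedge d\omega_e=0\qquad\text{for all }e. \tag{10}$$
The $\omega_j$ form a coframe and $m\ge3$, so $\Omega=0$.

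The second identity gives $d\omega_j=\chi_j\wedge\omega_j$ for some one-forms $\chi_j$. Polarizing it gives $(\chi_i-\chi_j)\wedge\omega_i\wedge\omega_j=0$. Thus the coefficient of $\omega_k$ in $\chi_j$ is the same for all $j\ne k$. These coefficients define a single form $\chi$ with $d\omega_j=\chi\wedge\omega_j$ for all $j$.

Applying $d$ gives $d\chi\wedge\omega_j=0$ for all $j$, so $d\chi=0$. Locally $\chi=d\log\nu$ with $\nu>0$. The forms $\omega_j/\nu$ are closed, so $\omega_j=\nu\,d\eta_j$ for some functions $\eta_j$. The equation $\Omega=0$ says that $\sum\eta_j\,dc_j$ is closed, so $\eta=\nabla\Phi$ for an analytic $\Phi$. Therefore $G=\nu\nabla^2\Phi$.

This gives (6) with nonzero gains $\kappa_\pm$, on the whole boundary by remark 4.1. By B1 and the connectedness of $\tilde D$, the gains have one common sign. Replacing $\Phi$ by $-\Phi$ if necessary makes them positive.

*Step 4: the Hessian is positive definite.* The derivation of (9) used only the invertibility of $H$. Take a good $b$ near $a^\circ$ and a small compact neighbourhood $N$ of $b$. If $H(b)$ is not positive definite, there are points $c_0$ arbitrarily close to $b$ with $B(c_0)<0$. The compact set $K=\{c\in N:B(c)\le B(c_0)\}$ does not contain $b$.

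For each $c\in K$, A2 provides an interior point $x\in D(b)$ with $\psi(x)\cdot(c-b)\ne0$. Some point near $x$ is then strictly misclassified by $c$. By compactness, one training set contains a mistake for every $c\in K$. For small $\mu$, inequality (9) keeps the estimates in $K$ until they leave $N$. So either they leave $N$ or the mistakes can be continued for ever. This contradicts the choice of $b$. Hence $H(b)$ is positive definite, and as $H$ is invertible it is positive definite on a connected neighbourhood of $c(a^\circ)$. ∎

**Remark 6.2.** Metrics proportional to a Hessian in projectively flat coordinates also arise in information geometry, in Kurose's work on divergences [10]. In step 3, even the symmetry of $M$ is a consequence of convergence. ∎

### 6.3 Arbitrary Distribution

Linearity alone is what is needed when the order is harmless but the distribution is unknown.

**Theorem 6.3** *Assume A1–A3. There is a neighbourhood $A_0$ of $a^\circ$ with the following properties.*

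1. *If the class is linear at $a^\circ$, then for every $b\in A_0$ and every distribution $P$, the cost $J$ has no spurious local minimum in $A_0$.*
2. *If it is not, then for almost every $b\in A_0$ and every $\delta\in(0,1)$ there is a smooth positive density on $X$ for which $J$ has a spurious local minimum within distance $\delta$ of $b$. This minimum misclassifies a set of probability at least $1-\delta$.*

**Proof** In the linear case let $A_0$ be a small ball in the coordinates $c$. Move from $c$ to $c+\tau(b-c)$, where $0<\tau\le1$. The convex function $\max\{0,-y\ell\}$ vanishes at $b$, so it is multiplied by at most $1-\tau$. The factor $u$ in (3) is multiplied by at most $1+\tau/2$ if $A_0$ is small. Thus $J$ is multiplied by at most $1-\tau/2$, which proves the first statement.

If the class is not linear, theorem 6.1 shows that some crossing determinant of $\nabla f$ is not identically zero. By remark 6.1, for almost every $b$ there is $a$ with $|a-b|<\delta/2$ which has crossing points $x_1,\dots,x_m$ with independent gradients $\nabla f(a,x_i)$.

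Close to each $x_i$ choose two strictly misclassified points, one with each label. The resulting $2m$ vectors $y\nabla f$ have the origin in the interior of their convex hull. Give these points total mass $1-\delta/2$, with weights for which the vectors cancel. Their contribution to $J$ is smooth and stationary at $a$.

Close to each $x_i$ choose also two points of $D(a)\setminus D(b)$, one with each label, and divide the remaining mass equally among them. Their vectors $y\nabla f$ again surround the origin. Hence there is $C_0>0$ with
$$J(a+e)\ge J(a)+C_0|e|-O(|e|^2).$$

Choose a closed ball $K$ about $a$, of radius less than $\delta/2$, such that $J>J(a)$ on $\partial K$ and the first $2m$ points are strictly misclassified throughout $K$. Replace the atoms by narrow smooth bumps, and mix in a small multiple of the uniform density. This changes $J$ on $K$ by a uniformly small amount. Its minimum over $K$ is therefore still attained in the interior, at a point which strictly misclassifies mass at least $1-\delta$. ∎

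The same geometry applies to regression. Let $\phi(a,s)$ be an analytic model with inputs in a compact set $S\subset\mathbb R^{n-1}$, and let
$$L(a)=\int_S\big(\phi(a,s)-\phi(b,s)\big)^2\,dP(s).$$
Put $f=\phi(a,s)-z$ on $X=S\times[-K,K]$, where $K>\max_S|\phi(a^\circ,\cdot)|$. Assumption A3 now asks for two effective regression inputs. Linearity means that the prediction $z=\phi(a,s)$ solves an equation
$$\psi_0(s,z)+c\cdot\psi(s,z)=0 .$$
Generalized linear models and ratios of linear models have this form.

**Theorem 6.4** *Suppose that $f=\phi-z$ satisfies A1–A3. There is a neighbourhood $A_0$ of $a^\circ$ with the following properties. If the class is linear at $a^\circ$, then for all $b\in A_0$ and all $P$, every local minimum of $L$ in $A_0$ has $L=0$. Otherwise, for almost every $b\in A_0$ and every $\delta>0$, some smooth positive density gives $L$ a local minimum with $L>0$ within distance $\delta$ of $b$.*

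**Proof** In the linear case the residual at $s$ is $u\,\psi(x)\cdot(c-b)$, where $x=(s,\phi(b,s))$. As before, its modulus is multiplied by at most $1-\tau/2$ on moving towards $b$.

In the other case take $a$ and the crossing points $x_i=(s_i,z_i)$ from the previous proof. For the uniform distribution on $s_1,\dots,s_m$, the point $a$ is an isolated zero of $L$, because the gradients are independent. Smoothing as before gives a positive density with a local minimum $a'$ close to $a$. Since $\phi(a,\cdot)$ and $\phi(b,\cdot)$ differ at some interior point of $S$, so do $\phi(a',\cdot)$ and $\phi(b,\cdot)$. Hence $L(a')>0$. ∎

### 6.4 Redundant Parameters

Suppose now that the algorithm has a state $\theta$ in an open subset of a Euclidean space of any finite dimension. Its estimate is $a=\pi(\theta)$, where $\pi$ is an analytic submersion with $\pi(\theta^\circ)=a^\circ$. On a mistake the state changes by $\mu y\,U(\theta,x)+O(\mu^2)$, with $U$ analytic, and otherwise it does not change. Put $v=D\pi\,U$. The perceptron property at a state $\theta^*$ is defined as before, with target $\pi(\theta^*)$ and with neighbourhoods taken in the state space.

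This covers the gradient rule for a network whose output is a positive analytic multiple of $f(\pi(\theta),x)$. In that case $v$ is a positive multiple of $D\pi\,D\pi^\top\nabla f$ on the boundary.

**Theorem 6.5** *Assume A1–A3, and suppose that $v(\theta^\circ,\cdot)$ spans and is nowhere zero on $\tilde D$. If the perceptron property holds at every state near $\theta^\circ$, then the class is linear at $a^\circ$.*

**Proof** Consider the determinants $h(\theta,w,t)=\det[v(\theta,x(\pi(\theta),w,t,r_i))]$. If all vanish identically, restrict $v$ to an analytic section of $\pi$ through $\theta^\circ$ and apply theorem 6.1.

Otherwise one of them has the form $t^j\tilde h$, with $\tilde h(\theta^*,w,0)\neq0$ for some $w$ and some $\theta^*$ near $\theta^\circ$. Choose a compact neighbourhood $N$ of $\theta^*$ on which $\tilde h(\cdot,w,t)\ne0$ for all small $t$. Put $b=\pi(\theta^*)$. Given a neighbourhood $N'\subset N$ of $\theta^*$, choose $t\neq0$ so small that some $\theta_0\in N'$ has $\pi(\theta_0)=a:=b-tw$.

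Near each of the $m$ crossing points $x(a,w,t,r_i)$ take two examples, with opposite labels, which $a$ strictly misclassifies. By compactness, if they are close enough to the crossing points there is $C_0>0$ with the following property. Whenever $\theta\in N$ and $\pi(\theta)$ is close to $a$, all $2m$ examples are mistakes, and for each unit vector $e$ one of them has $e\cdot yv\ge C_0$.

At each step present such an example, with $e$ pointing from $\pi(\theta_k)$ to $a$. While the state is in $N$, the distance $d_k=|\pi(\theta_k)-a|$ satisfies
$$d_{k+1}^2\le d_k^2-2C_0\mu d_k+C\mu^2 .$$
Hence $d_k=O(\mu)$, and every step is a mistake unless the state leaves $N$. The perceptron property therefore fails at $\theta^*$. ∎

## 7 Assumptions of the Theory

### 7.1 Relationship with the Smoothed Algorithm

The algorithm of [3] adds $\mu\big(y-\frac2\pi\arctan(f/\varepsilon)\big)\nabla f$ at every step. On a mistake this is the step of the gradient rule multiplied by a number between 1 and 2. Such a factor does not affect the last part of the proof of theorem 6.5.

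Suppose that A1–A3 hold and the class is not linear. For almost every nearby target, that argument gives initial estimates arbitrarily close to the target, and $2m$ examples, on which the algorithm can be made to err at every step. This holds for every $\varepsilon>0$ and all small $\mu$.

For an input density, the cost $J_\varepsilon$ of [3] tends to $2J$ uniformly on compact sets as $\varepsilon\to0$. The minima constructed in theorem 6.3 therefore persist for small $\varepsilon$. So for these classes, hypotheses on the inputs, such as those made in [3], cannot be dispensed with.

### 7.2 Assumption A3

Theorems 6.2 and 6.3 are false with two effective inputs. Let $A$ be a small piece of an analytic Riemannian surface of nonconstant curvature. Let $X$ be a small disc in the two-dimensional space of its oriented geodesics, centred at a geodesic through $a^\circ$. Let $f(a,x)$ be the signed distance from $a$ to $x$, and let $V_y$ be $y$ times the Riemannian gradient of $f$. All the assumptions except A3 hold.

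The Riemannian Hessian of $f$ vanishes where $f=0$, so it is $O(|f|)$. Let $F(\tau)$, $0\le\tau\le1$, be the value of $f(\cdot,x)$ along the geodesic from $a$ to $b$, and let $d$ be its length. Then $|F''|\le Cd^2|F|$. For small $d$, a mistake therefore gives
$$yF'(0)\ge\tfrac12\big(|F(0)|+|F(1)|\big).$$
The left side is minus the derivative of $d^2/2$ along $V_y$. So the analogue of (9) holds, and with it the perceptron property. The same inequality shows that the derivative of $J$ towards $b$ is at most $-J/2$, so there are no spurious minima.

If the class were linear, an open set of geodesics would be straight in the coordinates $c$. Straightness is a polynomial condition on the direction, so all geodesics near $a^\circ$ would be straight. By Beltrami's theorem this forces constant curvature. Hence the class is not linear.

### 7.3 Locality and Smoothness

The results concern small stepsizes and a neighbourhood of $a^\circ$. The negative statements hold for almost every target, so they say nothing about a large network used only for targets in a null subset of its parameter space. Analyticity admits sigmoidal, softplus and exponential units, but excludes rectified linear units.

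## 8 Example—Networks and Intersections of Half Spaces

If the first layer of a network is fully connected, a linear change of the input can be absorbed into its weights. If that layer also has biases, so can an affine change. This leaves very few linear classes.

Say that the class is *closed* under a group of transformations of $\mathbb R^n$ if, for $g$ near the identity and $a$ near $a^\circ$, there is a parameter $a_g$ such that $f(a_g,gx)=0$ whenever $f(a,x)=0$, and $a_g\to a^\circ$ as $(g,a)\to(I,a^\circ)$.

**Theorem 8.1** *Assume A1–A3, and suppose that the class is linear at $a^\circ$.*

1. *If it is closed under $SL_n(\mathbb R)$, then $\tilde D$ lies in the zero set of a nonzero polynomial.*
2. *If it is closed under the affine group, then near $x^\circ$, up to a common factor, the features $(\psi_0,\psi)$ are a basis of the polynomials of degree at most $d$, for some $d$. In particular $m+1=\binom{n+d}{d}$.*

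**Proof** We may take $x^\circ\ne0$. On a small ball about $x^\circ$, the map $\Psi=(\psi_0,\psi)$ spans $\mathbb R^{m+1}$ and $[\Psi]$ has rank at least two. The boundaries are its hyperplane sections, and closure says that $\Psi\circ g$ maps each of them into a hyperplane. By lemma A.2(ii),
$$\Psi(gx)\parallel M_g\Psi(x).$$
The projective class of $M_g$ is determined by the images of $m+2$ points in general position. So $g\mapsto[M_g]$ is an analytic local homomorphism. Let $\rho$ be its differential, with values in the trace-free matrices. If $[E',E]=E$, then all positive powers of $\rho(E)$ have trace zero, and $\rho(E)$ is nilpotent. This applies to the elementary matrices $E_{ij}$, $i\neq j$, and to translations.

For the first statement, choose a basis in which no coordinate of $x^\circ$ is zero. Put $g(t)=\prod_{i=1}^n(I+t_iE_{i,i+1})$, with indices modulo $n$. Then $t\mapsto g(t)x^\circ$ is a polynomial local diffeomorphism, and $M_{g(t)}$ can be taken polynomial in $t$. So the boundary has a polynomial equation in $t$. Near $x^\circ$ it is therefore semialgebraic of dimension $n-1$, and a nonzero polynomial vanishes on it. By A1 that polynomial vanishes on all of $\tilde D$.

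For the second statement, let $N_j$ be the images under $\rho$ of the coordinate translations. Then $\Psi$ is proportional to the polynomial map
$$Q(x)=\exp\Big(\sum_j(x_j-x_j^\circ)N_j\Big)\Psi(x^\circ),$$
which has no zero in $\mathbb C^n$. The ratio of $Q(gx)$ to $M_gQ(x)$ is a rational function with no complex zeros or poles, so it is constant. The span of the components of $Q$ is thus invariant under the operators $x_i\partial_j$ and $\partial_j$.

The operators $x_j\partial_j$ show that this span has a basis of monomials. The remaining operators lead from a monomial of largest degree $d$ to every monomial of degree at most $d$. ∎

The smoothed intersection of $q$ half spaces used in [3] is
$$f(a,x)=1-\sum_{i=1}^qe_i,\qquad e_i=e^{-\beta(n_i\cdot x+1)},\qquad a=(n_1,\dots,n_q). \tag{11}$$

**Corollary 8.2** *Let $n\ge3$, $2\le q\le n$ and $\beta>\log q$. Suppose that the normals in $a^\circ$ are independent and that its boundary meets the interior of $X$. Then (11) satisfies A1–A3 and is not linear at $a^\circ$. Hence every rule of the form of algorithm 5.1 which satisfies B1–B2 fails to have the perceptron property at almost every target near $a^\circ$, and the second statement of theorem 6.3 applies.*

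**Proof** Take $\tilde X=\mathbb R^n$. Complete $\log e_1,\dots,\log e_q$ to affine coordinates by adding $x'\in\mathbb R^{n-q}$. Then $\tilde D$ is parametrized by $x'$ and the open simplex $\sum e_i=1$, so it is connected. It bounds a convex set with the origin in its interior. The derivatives of $f$ are $\partial f/\partial x=\beta\sum e_in_i$ and $\partial f/\partial n_i=\beta e_ix$, so A1 holds. The direction of $\nabla f$ determines $[x]$, which has rank $n-1$ on $\tilde D$. This gives A3.

A relation $\sum_i(w_i\cdot x)e_i=0$ on $\tilde D$ can be written as
$$\sum_jP_j(e)\log e_j+P_0(e,x')=0,$$
where all the $P_j$ are linear in $e$. Near a general point of the face $e_j=0$, every term except the $j$th extends analytically across the face. This forces $P_j=0$ for $j\ge1$, and then $P_0=0$. Thus all $w_i=0$, which is A2.

The class is closed under $SL_n(\mathbb R)$. Fixing $x'$ and $e_3,\dots,e_q$ cuts $\tilde D$ in a plane curve $e^{t_1}+e^{t_2}=\text{const}$. This curve is not algebraic, since it approaches an asymptote exponentially fast. A polynomial vanishing on $\tilde D$ therefore vanishes on a family of planes which fill an open set, and so is zero. By theorem 8.1 the class is not linear. ∎

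By remark 5.1 and corollary 8.2, the two main examples of [3] fall on opposite sides of theorem 6.2 when $n\ge3$. Balls have a local perceptron convergence theorem, and these intersections of half spaces do not.

## 9 Conclusions

For regular analytic classes with at least three effective inputs, and nondegenerate analytic rules with small steps, the local perceptron convergence theorem holds only for mirror descent on half spaces. Local freedom from spurious minima under every distribution singles out the same classes. For any other class of this kind, a guarantee of either sort must restrict the inputs or the targets.

Several questions remain.

- With two effective inputs and at least three parameters, does the perceptron property still force linearity? The example in section 7.2 has only two parameters.
- What is the corresponding classification for piecewise analytic networks?
- Can anything similar be said when the targets form a null subset of a much larger model?

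## Appendix

The proof of theorem 6.1 follows the plan of the classical flatness criteria of Weyl [22] and Douglas [6]. We show that a family of paths comes from a connection, and then that its projective curvature vanishes. Classical axioms of planes supply a totally geodesic hypersurface in every direction. Here the examples supply at most an $(n-1)$-parameter family of normals at each point, while $m$ may be arbitrarily large. The first two lemmas show that this is enough.

**Lemma A.1** *Let $\zeta$ be an analytic map from a ball to $\mathbb R^d$, $d\ge2$, which spans. Let $Q:\mathbb R^d\to\mathbb R^d$ be a polynomial map such that $Q(Y)\cdot\zeta(r)=0$ whenever $Y\cdot\zeta(r)=0$. Then $Q(Y)\parallel Y$ for all $Y$.*

**Proof** The direction of $\zeta$ is not constant, so $\zeta$ and some partial derivative $\partial\zeta$ are independent at some point. They can be completed to a basis by values of $\zeta$. Hence none of the analytic functions
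$$\det[\zeta(r_1),\dots,\zeta(r_{d-1}),\partial\zeta(r_i)],\qquad 1\le i\le d-1,$$
is identically zero. Choose $r_1,\dots,r_{d-1}$ at which all are nonzero, and take $Y_0\ne0$ orthogonal to the $\zeta(r_i)$.

Each $r_i$ is a simple zero of $Y_0\cdot\zeta$. So every $Y$ near $Y_0$ is orthogonal to $d-1$ independent values of $\zeta$, and $Q(Y)$ is orthogonal to the same values. Thus the polynomial $Q(Y)\wedge Y$ vanishes on an open set, and hence everywhere. ∎

Part (i) of the next lemma is a local analytic version of the classical fact that a general hyperplane section of an irreducible nondegenerate projective variety spans the hyperplane.

**Lemma A.2** *Let $\xi$ be an analytic, nowhere zero map from a ball to $\mathbb R^m$ which spans, and suppose that $[\xi]$ has rank at least two everywhere. Let $w^\circ\cdot\xi$ have a simple zero at $s^\circ$. For $w$ near $w^\circ$, let $C_w$ be the zero set of $w\cdot\xi$ near $s^\circ$, a graph over a fixed ball.*

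*(i) For a dense open set of such $w$, the vectors $\xi(C_w)$ span $w^\perp$.*

*(ii) Let $v$ be an analytic map from the same ball to $\mathbb R^m$ which spans. If every $v(C_w)$ lies in a hyperplane, then $v\parallel M\xi$ for a constant invertible matrix $M$.*

**Proof** We begin with an argument common to both parts, taking $v=\xi$ for (i). Let $E_w$ and $F_w$ be the spaces of functions on $C_w$ spanned by the components of $\xi$ and of $v$. The rank assumption gives $\dim E_w\ge2$.

The dimension of $F_w$ is locally constant on a dense open set of $w$. On a small ball in that set, the spaces $v(C_w)^\perp$ form an analytic vector bundle. Let $\eta(w)$ be an analytic section which is not identically zero. Since $v$ spans, $\eta(w)\cdot v(s)$ is not identically zero. It vanishes on the connected hypersurface $\{(w,s):s\in C_w\}$, so
$$\eta(w)\cdot v(s)=\kappa(w,s)\,(w\cdot\xi(s))^j \tag{A.1}$$
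for some $j\ge1$ and some analytic $\kappa$ which is not identically zero on that hypersurface. Differentiating $j$ times with respect to $w$ in the direction $Y$ gives
$$D^j\eta(w)[Y,\dots,Y]\cdot v=j!\,\kappa\,(Y\cdot\xi)^j\qquad\text{on }C_w. \tag{A.2}$$

Fix $w$ with $\kappa\not\equiv0$ on $C_w$. By polarization, $F_w$ contains $\kappa$ times every $j$-fold product of elements of $E_w$. Fix a monomial order on Taylor series at a point of $C_w$, and take a basis $e_1,\dots,e_d$ of $E_w$ whose lowest monomials are strictly increasing. If $j\ge2$, the $d+1$ products $e_1^{j-1}e_i$ and $e_d^j$ have distinct lowest monomials, so they are independent. Therefore
$$j\ge2\quad\text{implies}\quad\dim F_w>\dim E_w . \tag{A.3}$$

(i) Here $F_w=E_w$, so every nonzero section has $j=1$. Equation (A.2) reads $D\eta(w)^\top\xi=\kappa\xi$ on $C_w$. The continuous function $\kappa(w,\cdot)$ takes values among the eigenvalues of one matrix, so it is a constant $\kappa(w)$ on the connected set $C_w$. The section $\eta-\kappa(w)w$ would have $j\ge2$ unless it were zero. Hence $\eta\parallel w$, which proves (i).

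(ii) Work on a ball where also $\dim E_w=m-1$. By hypothesis $\dim F_w\le m-1$, so a nonzero section $\eta$ exists, and $j=1$ by (A.3). Shrink the ball so that $\eta(w)\ne0$ and $\kappa\not\equiv0$ on each $C_w$. By (A.2),
$$F_w=\kappa E_w,\qquad v(C_w)^\perp=\mathbb R\eta,$$
and $D\eta\,Y\parallel\eta$ exactly when $Y\parallel w$. Thus $[w]\mapsto[\eta(w)]$ is a local diffeomorphism of $\mathbb P^{m-1}$.

For $Y\in w^\perp$, write $D^2\eta[Y,Y]=D\eta\,Q(Y)$ modulo $\eta$, where $Q:w^\perp\to w^\perp$ is quadratic. If $s\in C_w$ and $Y\cdot\xi(s)=0$, then $\eta(w+\tau Y)\cdot v(s)=0$ for all small $\tau$. Differentiating twice gives $\kappa\,Q(Y)\cdot\xi(s)=0$. Lemma A.1, applied on a ball in $C_w$ where $\kappa\neq0$, gives $Q(Y)\parallel Y$.

So the image of any line has an inflection at every point, and is itself a line. By theorem 2.2, $\eta(w)\parallel Kw$ for an invertible matrix $K$. For $s$ in an open set, $K^\top v(s)$ is then orthogonal to an open subset of $\xi(s)^\perp$. Hence $K^\top v\parallel\xi$ there, and everywhere by analyticity. ∎

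**Proof of theorem 6.1** Write $C_w$ for the set of points $\sigma(a,w,0,r)$, suppressing the dependence on $a$.

*Step 1: reduction to the gradient.* Put $t=0$ in the hypothesis. For each $a$ near $a^\circ$, the map $s\mapsto v(a,(s,\phi(a,s)))$ sends every $C_w$ into a hyperplane. By lemma A.2(ii) it is parallel to $M(a)\xi(a,s)$.

The matrix $M(a)$ is determined up to a factor by its action on the directions of $m+1$ vectors $\xi(a,s_i)$ in general position. It can therefore be chosen analytic in $a$. Remark 4.1 extends the relation $v\parallel M\nabla f$ along $\tilde D$. Since $v\neq0$, the crossing determinants of $\xi$ also vanish identically.

*Step 2: a connection.* Make a linear change of parameters so that $w^\circ=(1,0,\dots,0)$. Write $w=(1,p)$ and $\xi=(\xi_1,\xi')$. By (8) there is a unique vector $\hat w(a,p,t)$, with first component 1, which is orthogonal to the $m-1$ vectors listed there. It is analytic, and equals $w$ at $t=0$.

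Because the determinants vanish, $\hat w\cdot\xi=0$ at all the points $\sigma(a,w,t,r)$. Subtract from this the equation $\Delta=0$ of (7), divide by $t$, and let $t\to0$. Writing $2\,\partial_t\hat w|_{t=0}=(0,F(a,p))$, we obtain
$$\nabla^2\phi(a,s)[w,w]=F(a,p)\cdot\xi'(a,s)\qquad\text{for }s\in C_w. \tag{A.4}$$

Fix $a$, and let $D$ denote differentiation in $p$. If $s\in C_w$ and $Y\cdot\xi'(s)=0$, then $s$ remains in $C_w$ as $p$ moves in the direction $Y$. The left side of (A.4) is quadratic in $p$, so
$$D^3F[Y,Y,Y]\cdot\xi'(s)=0 .$$
By (8), $\xi'$ spans $\mathbb R^{m-1}$ on $C_w$. Lemma A.1 gives $D^3F[Y,Y,Y]\parallel Y$ for all $Y$ and all small $p$.

Differentiating once more in $p$ gives $D^4F[Y,Y,Y,Z]\parallel Y$ for all $Z$. Write $D^4F[Y,Y,Y,Y]=\lambda(Y)Y$ and differentiate in $Y$:
$$4D^4F[Y,Y,Y,Z]=\lambda(Y)Z+(\partial_Z\lambda)\,Y .$$
Since $m-1\ge2$, we can take $Z$ independent of $Y$, and it follows that $\lambda=0$. So $F$ is a polynomial in $p$ of degree at most three. Its cubic part is parallel to $p$, and so equals $q(p)p$ for a quadratic form $q$.

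The vector $(0,F)-q(p)(1,p)$ has degree at most two in $p$. It is therefore the value at $w=(1,p)$ of a vector-valued quadratic form $\Gamma_a[w,w]$, analytic in $a$. Since $w\cdot\xi=0$ on $C_w$, equation (A.4) becomes
$$\nabla^2\phi[w,w]=\xi\cdot\Gamma_a[w,w]\qquad\text{whenever }w\cdot\xi=0. \tag{A.5}$$
For each $(a,s)$ near $(a^\circ,s^\circ)$, this holds on an open subset of $\xi^\perp$, and hence on all of it.

Take $\Gamma$ as the Christoffel symbols of a torsion-free connection. Equation (A.5) says that the covariant Hessian of $\phi(\cdot,s)$ vanishes on the tangent spaces of its level sets. These level sets are thus totally geodesic.

*Step 3: flatness.* The tangent space of a totally geodesic hypersurface is closed under the curvature. So $R(Y,Z)T\in\xi^\perp$ whenever $Y,Z,T\in\xi^\perp$.

Fix $w$ near $w^\circ$, and consider the linear map $\Lambda Y=R(Y,w)w$. It preserves $\xi(s)^\perp$ for each $s\in C_w$ near $s^\circ$, so $\xi(s)$ is an eigenvector of $\Lambda^\top$. The eigenvalue is continuous in $s$ and takes finitely many values. It is therefore constant on a connected piece of $C_w$, and on that piece $\xi$ spans $w^\perp$. Hence $\Lambda$ acts as a scalar modulo $w$, which gives
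$$R(Y,w)w\wedge Y\wedge w=0 .$$
This identity is polynomial in $w$, so it holds for all $w$. By (1) it holds for $W$ as well.

The map $Y\mapsto W(Y,w)w$ kills $w$, is scalar modulo $w$, and has trace zero. So the scalar is zero, and $W(Y,w)w=\tau(Y,w)w$ for a bilinear form $\tau$. Take the divergence in $w$. The left side gives a sum of traces of $W$, which is zero, and the right side gives $(m+1)\tau$. Thus $W(Y,w)w=0$. It follows that $W$ is alternating in all three arguments, and the Bianchi identity gives $W=0$.

By theorem 2.3 there are analytic coordinates $c$ near $a^\circ$ in which geodesics are straight. In these coordinates the level sets of $\phi(\cdot,s)$ are pieces of hyperplanes.

*Step 4: the features.* We have shown that, at zeros of $f$ near $(a^\circ,x^\circ)$, the Hessian of $f$ in the coordinates $c$ vanishes on the kernel of its differential in $c$. By remark 4.1 the same holds near every point of $\{a^\circ\}\times\tilde D$.

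For $x$ near a point of $D(a^\circ)$, the zeros of $f(\cdot,x)$ in a small box about $c(a^\circ)$ form a graph, by A1. The second derivatives of this graph vanish, so it is a hyperplane
$$\psi_0(x)+c\cdot\psi(x)=0$$
which depends analytically on $x$. The normalization $|\psi|=1$, $\psi\cdot\nabla f>0$ makes these local definitions agree. The quotient $u=f/(\psi_0+c\cdot\psi)$ is analytic and positive, because numerator and denominator have the same simple zeros and the same sign. Since $D(a^\circ)$ is compact, one neighbourhood of $a^\circ$ serves for all $x$ near $D(a^\circ)$. This proves (3). ∎
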